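\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\supp}{supp}

\title{Injective Flows of Fixed Depth Approximate\\ Manifolds and Densities in Every Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many invertible layers an injective flow needs in order to represent an $n$-dimensional manifold in $\R^m$ together with the measures on it. Puthawala, Lassas, Dokmani\'c and de Hoop proved that injective flows are universal for differentiable embeddings when $m\ge 3n+1$. We prove that for all $m\ge3$ and $n<m$, every $C^k$ embedding $\R^n\to\R^m$ is, on each compact set, \emph{exactly} a fixed linear map followed by at most $C_0m^4$ coupling layers, each of which changes one coordinate. The constant $C_0$ is absolute. The same holds for orientation-preserving diffeomorphisms of $\R^m$. It follows that flows whose depth is independent of the target and of the accuracy approximate manifolds and densities uniformly. The plane is the only exception: for $m=2$ no fixed depth suffices, even approximately.
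\end{abstract}

\section{Introduction}

An injective flow raises the dimension of a latent variable with an injective layer and then deforms the result with invertible layers \cite{BC,Kothari}. It thereby describes both a manifold and a density on that manifold. Each invertible layer is kept simple, so that its inverse and its Jacobian determinant can be computed.

Simple layers have to be composed to produce complicated shapes. The standard proof of universality joins the target to the identity by a path and spends a few layers on each short piece of the path. The depth obtained in this way grows without bound as the target becomes more contorted. With many spare dimensions there is a shortcut, because the unused coordinates can hold a copy of the input.

In this work we show that bounded depth requires no spare dimensions. In every ambient dimension other than two, one depth serves all targets.

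\subsection{Prior Work}

Puthawala, Lassas, Dokmani\'c and de Hoop \cite{PLDH} call an embedding \emph{extendable} if it is a linear injection followed by a diffeomorphism of $\R^m$. They use Whitney's projection argument and the ``clean trick'' to show that differentiable embeddings are extendable on compact sets when $m\ge3n+1$. They deduce Wasserstein universality for networks whose widths satisfy $n_\ell\ge3n_{\ell-1}+1$. The same dimension bound is used in \cite{PLDPH}. If the number of layers is ignored, this bound can be removed by the disc theorem of Palais \cite{Palais}. That theorem gives no control of the depth.

For invertible flows, Teshima et al.\ \cite[Theorem 4]{Teshima} factor a diffeomorphism, on a compact set, into affine maps and maps that change one coordinate. Approximation of derivatives is treated in \cite{Ishikawa,Lyu}. In these results the number of factors depends on the target. The recent paper \cite[Theorem 3.8]{RQS} obtains a common depth for classes of targets that obey uniform geometric bounds, and that depth depends on the bounds.

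Depth bounds independent of the target are known for other problems. Koehler, Mehta and Risteski \cite{Koehler} show that a few affine couplings approximate a distribution in Wasserstein distance, which does not require uniform approximation of a map. Rouhvarzi and Kratsios \cite{RK} write compactly supported diffeomorphisms isotopic to the identity as boundedly many autonomous flows. Bounds of this kind go back to the work of Burago, Ivanov and Polterovich \cite{BIP} and Tsuboi \cite{Tsuboi} on generating sets that are invariant under conjugation. Coupling layers are tied to the coordinate axes and do not form such a set. For matrices depending on parameters, bounded factorization into elementary matrices is due to Vaserstein \cite{Vaserstein}. Compositions of single-coordinate homeomorphisms of the plane were studied by Eggleston \cite{Eggleston}.

\subsection{Our Contribution}

Our main result, Theorem \ref{thm:main}, factors every embedding of $\R^n$ in $\R^m$, $m\ge3$, on compact sets into a linear map and $O(m^4)$ single-coordinate layers. To our knowledge no bound independent of the target was known in small codimension, or for diffeomorphisms. Proposition \ref{prop:obstructions} shows that the dimension hypotheses cannot be weakened. Theorem \ref{thm:univ} gives the consequence for neural networks. Compared with \cite[Theorem 2(ii)]{PLDH}, it has no growth condition on the widths, it fixes the depth, and it yields uniform convergence of parametrizations and of density ratios.

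The proof has two parts. We first reduce the depth of a diffeomorphism on a cube to its depth near finitely many line segments. We then straighten an arbitrary arc with boundedly many layers. For $m\ge4$ the second part follows from general position. For $m=3$ it needs a separate argument, which uses the first part again.

\section{Architectures Considered}

As in \cite{PLDH}, our networks belong to families
\begin{equation}\label{eq:network}
\cF=\cT_L\circ\cR_L\circ\dots\circ\cT_1\circ\cR_1\circ\cT_0,
\qquad n=n_0\le n_1\le\dots\le n_L=m .
\end{equation}

\subsection{Expansive Layers}

The members of $\cR_\ell$ are continuous injections $\R^{n_{\ell-1}}\to\R^{n_\ell}$. We only need each $\cR_\ell$ to contain one linear injection, such as zero padding.

\subsection{Bijective Flow Networks}

The members of $\cT_\ell$ are homeomorphisms of $\R^{n_\ell}$. We count depth in the following units.

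\begin{definition}[Single-Coordinate Layer]
An \emph{$i$-layer} is a diffeomorphism $T$ of $\R^m$ with $T_j(x)=x_j$ for $j\ne i$ and $\partial_iT_i>0$. A \emph{layer} is an $i$-layer for some $i$. It is a \emph{shear} if $T_i(x)-x_i$ does not depend on $x_i$. Layers are $C^\infty$ unless a class $C^k$ is specified.
\end{definition}

A layer is thus a monotone coupling with one active coordinate, and a shear is an additive coupling \cite{Dinh}. Inverses and compositions of $i$-layers, for a fixed $i$, are $i$-layers. A compactly supported layer is bi-Lipschitz.

\section{Main Results}

\subsection{Coupling Depth}

Let $\Diff^+(\R^m)$ be the group of smooth orientation-preserving diffeomorphisms of $\R^m$.

\begin{definition}[Coupling Depth]
For $F\in\Diff^+(\R^m)$, let $\dep(F)$ be the least number of layers whose composition is $F$, or $\infty$ if there is no such composition. For compact $K\subset\R^m$, let
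\[
\dep(F;K)=\min\{\dep(T): T=F\text{ on a neighborhood of }K\}.
\]
\end{definition}

The neighborhood in this definition may be arbitrarily thin. Even so, bounds near one-dimensional sets control the depth on a solid cube.

\begin{lemma}\label{lem:reduction}
Let $m\ge2$, $1\le p\le m$ and $F\in\Diff^+(\R^m)$. Suppose that $\dep(F;Z)\le b$ for every $i\le p$ and every finite union $Z$ of disjoint compact segments parallel to $e_i$. Then for every $a>0$,
\[
\dep(F;[-a,a]^m)\le \dep\big(F;\{0\}^p\times[-a,a]^{m-p}\big)+2m^2b+106m^4 .
\]
\end{lemma}

The proof is in Appendix \ref{app:reduction}. Its starting point is the identity $F=(F\rho F^{-1})^{-1}F\rho$, where $\rho$ contracts the cube. So one has to bound $\dep(F\phi F^{-1})$ for a layer $\phi$. We cut $\phi$ into $m$ pieces, each supported in disjoint tubes, and squeeze the tubes toward their cores. The squeezing is composed of maps supported in small disjoint boxes. On those boxes $F$ is nearly affine, and this makes the cost of squeezing independent of how thin the tubes become.

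\subsection{Straightening Arcs}

Write points of $\R^m$ as $(y,t)\in\R^{m-1}\times\R$, and let $\iota(t)=(0,t)$.

\begin{definition}[Straightening Depth]
A \emph{multi-arc} is a smooth embedding $\gamma\colon J\to\R^m$, where $J\subset\R$ is a finite union of disjoint compact intervals. It is an \emph{arc} if $J$ is one interval. We set
\[
\str(\gamma)=\min\{\dep(T):T\circ\gamma=\iota\text{ on }J\}.
\]
\end{definition}

The next lemma passes from agreement on a multi-arc to agreement near it. In particular, any amount of twisting around an arc has bounded cost. The constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:framing}
Let $m\ge3$, $F\in\Diff^+(\R^m)$, and let $\gamma\colon J\to\R^m$ be a multi-arc. Then
\[
\dep(F;\gamma(J))\le\str(\gamma)+\str(F\circ\gamma)+O(m^2).
\]
\end{lemma}

\begin{lemma}\label{lem:arcs}
If $m\ge3$, every arc $\gamma$ in $\R^m$ has $\str(\gamma)=O(m)$.
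\end{lemma}

These lemmas are proved in Appendix \ref{app:arcs}.

\subsection{Exact Representation and Topological Obstructions}

For open $U\subset\R^n$, let $\emb^k(U,\R^m)$ be the set of $C^k$ immersions that are homeomorphisms onto their images.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\in\mathbb N$ with the following property. Let $m\ge3$, $1\le n\le m$ and $1\le k\le\infty$. Let $U\subset\R^n$ be open, $K\subset U$ compact, $f\in\emb^k(U,\R^m)$, and $R\colon\R^n\to\R^m$ a linear injection. If $n=m$, assume that $\det Df$ and $\det R$ have the same sign. Suppose that either
\begin{enumerate}
\item[(i)] $U$ is convex, for instance $U=\R^n$; or
\item[(ii)] $m\ge2n$.
\end{enumerate}
Then there are compactly supported $C^k$ layers $T_1,\dots,T_N$, with $N\le C_0m^4$, such that
\[
f=T_N\circ\dots\circ T_1\circ R\qquad\text{on a neighborhood of }K .
\]
\end{theorem}

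The proof is in Appendix \ref{app:main}. No linear maps or permutations are needed between the layers. If the active coordinates must follow the cyclic order $1,\dots,m,1,\dots$, inserting identity layers gives depth $C_0m^5$. At least $m$ layers are necessary, as $f(x)=Rx+(1,\dots,1)$ shows.

When $m=1$, one layer suffices. The other dimensions excluded from Theorem \ref{thm:main} are obstructed by winding and by linking.

\begin{proposition}\label{prop:obstructions}
\begin{enumerate}
\item[(a)] Let $m=2$ and $n\in\{1,2\}$. For every $N\ge1$ there is $f\in\emb^\infty(\R^n,\R^2)$, orientation preserving if $n=2$, such that $\sup_{[0,1]^n}|f-T\circ R|\ge1/4$ for every linear injection $R$ and every composition $T$ of fewer than $N$ layers of class $C^1$.
\item[(b)] Let $n<m<2n$. There are a compact subset $K$ of an open set $U\subset\R^n$, a map $f\in\emb^\infty(U,\R^m)$ and $\epsilon>0$ such that $\sup_K|f-T\circ R|\ge\epsilon$ for every linear injection $R$ and every homeomorphism $T$ of $\R^m$.
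\end{enumerate}
\end{proposition}

Both arguments are classical in kind, and we give them in Appendix \ref{app:obstructions}. Thus a depth bound for embeddings of $\R^n$ exists if and only if $m\ne2$. For arbitrary domains, $m\ge2n$ is the exact threshold.

\subsection{Universality}

We now replace the layers of Theorem \ref{thm:main} by neural networks. Fix an integer $r\ge0$. In this subsection, closures refer to uniform convergence of derivatives of order at most $r$ on compact sets.

\begin{definition}[Layer-Universal Family]
A family $\cA$ of homeomorphisms of $\R^m$ of class $C^r$ is \emph{$C^r$ layer-universal} if its closure contains every compactly supported layer. We write $\cA^N$ for the set of compositions of $N$ members of $\cA$.
\end{definition}

\begin{example}
Write $x_{\ne i}$ for the coordinates other than $x_i$. Following \cite{WL}, consider the maps that replace one coordinate $x_i$ by
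\[
g_0(x_{\ne i})+\int_0^{x_i}\exp g_1(x_{\ne i},s)\,ds ,
\]
where $g_0,g_1$ are $\tanh$ networks with one hidden layer. These maps are diffeomorphisms, since $g_1$ is smooth and bounded. Such networks approximate every smooth function in $C^r$ on compact sets \cite[Theorem 4.1]{Pinkus}. Applying this to $T_i|_{x_i=0}$ and $\log\partial_iT_i$ shows that the family is $C^r$ layer-universal for every $r$.
\end{example}

\begin{theorem}\label{thm:univ}
Let $m\ge3$, $n<m$ and $N=C_0m^4$, and let $\cA$ be $C^r$ layer-universal. In \eqref{eq:network}, assume that each $\cR_\ell$ contains a linear injection, that the closures of $\cT_0,\dots,\cT_{L-1}$ contain the identity, and that the closure of $\cT_L$ contains $\cA^N$. In particular one may take $\cT_L=\cA^N$.

Let $f$ and $K$ be as in Theorem \ref{thm:main}, with $k\ge\max(r,1)$. Then there are $E_j\in\cF$ that converge to $f$ in $C^r$ on a neighborhood of $K$. Moreover:
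\begin{enumerate}
\item[(a)] For every $1\le p\le\infty$,
\[
\lim_{j\to\infty}\ \sup_{\mu\in\mathcal P(K)}W_p\big(f_\#\mu,(E_j)_\#\mu\big)=0 .
\]
\item[(b)] Let $r\ge1$ and let $\mu\in\mathcal P(K)$ have Lebesgue density $\varrho$. For large $j$, the measures $f_\#\mu$ and $(E_j)_\#\mu$ have densities $q$ and $q_j$ with respect to $n$-dimensional Hausdorff measure, and $q_j(E_j(x))/q(f(x))\to1$ uniformly on $\{x\in K:\varrho(x)>0\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:univ}. The sizes of the networks inside the layers depend on the target and on the accuracy. The number of layers does not.

\subsection{Additive Coupling Layers}

A shear is inverted by a subtraction. With one spare coordinate, shears alone suffice.

\begin{corollary}\label{cor:shears}
Under the hypotheses of Theorem \ref{thm:main}, there is a composition $S$ of at most $3C_0m^4$ shears of $\R^{m+1}$, of class $C^k$, such that $S(Rx,0)=(f(x),0)$ for all $x\in K$.
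\end{corollary}

The proof is also in Appendix \ref{app:univ}.

\section{Conclusion}

Outside the plane, the number of coupling layers needed to represent an embedding of $\R^n$ on a compact set is bounded by a polynomial in the ambient dimension. Universality at fixed depth therefore needs no gap between the latent and ambient dimensions. We have not determined the optimal depth, which lies between $m$ and $C_0m^4$. We give no bounds on the Lipschitz constants of the layers, which our construction can make very large. We also leave open whether the spare coordinate in Corollary \ref{cor:shears} can be dropped when $n<m$.

\begin{thebibliography}{99}
\small
\bibitem{BC} J. Brehmer and K. Cranmer. Flows for simultaneous manifold learning and density estimation. \emph{NeurIPS}, 2020.
\bibitem{BIP} D. Burago, S. Ivanov and L. Polterovich. Conjugation-invariant norms on groups of geometric origin. \emph{Adv. Stud. Pure Math.} 52, 2008.
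\bibitem{RQS} \emph{Diffeomorphic neural maps with rational quadratic spline couplings}. arXiv:2612.24616, 2026.
\bibitem{Dinh} L. Dinh, D. Krueger and Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.
\bibitem{Eggleston} H. G. Eggleston. A property of plane homeomorphisms. \emph{Fund. Math.} 42, 1955.
\bibitem{Hirsch} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{Ishikawa} I. Ishikawa, T. Teshima, K. Tojo, K. Oono, M. Ikeda and M. Sugiyama. Universal approximation property of invertible neural networks. arXiv:2204.07415, 2022.
\bibitem{Koehler} F. Koehler, V. Mehta and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. arXiv:2010.01155, 2020.
\bibitem{Kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 1957.
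\bibitem{Kothari} K. Kothari, A. Khorashadizadeh, M. de Hoop and I. Dokmani\'c. Trumpets: Injective flows for inference and inverse problems. \emph{UAI}, 2021.
\bibitem{Lyu} J. Lyu, Z. Chen, C. Feng, W. Cun, S. Zhu, Y. Geng, Z. Xu and Y. Chen. Universality of parametric coupling flows over parametric diffeomorphisms. arXiv:2202.02906, 2022.
\bibitem{Otal} J.-P. Otal. Pr\'esentations en ponts du n\oe ud trivial. \emph{C. R. Acad. Sci. Paris} 294, 1982.
\bibitem{Palais} R. S. Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.} 11, 1960.
\bibitem{Pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 1999.
\bibitem{PLDH} M. Puthawala, M. Lassas, I. Dokmani\'c and M. de Hoop. Universal joint approximation of manifolds and densities by simple injective flows. arXiv:2110.04227, 2021.
\bibitem{PLDPH} M. Puthawala, M. Lassas, I. Dokmani\'c, P. Pankka and M. de Hoop. Deep invertible approximation of topologically rich maps between manifolds. arXiv:2210.00577, 2022.
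\bibitem{RK} H. Rouhvarzi and A. Kratsios. Autonomous-flow-based generation. arXiv:2511.09902.
\bibitem{Strang} G. Strang. Every unit matrix is a LULU. \emph{Linear Algebra Appl.} 265, 1997.
\bibitem{Teshima} T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda and M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. arXiv:2006.11469, 2020.
\bibitem{Tsuboi} T. Tsuboi. On the uniform perfectness of diffeomorphism groups. \emph{Adv. Stud. Pure Math.} 52, 2008.
\bibitem{Vaserstein} L. N. Vaserstein. Reduction of a matrix depending on parameters to a diagonal form by addition operations. \emph{Proc. Amer. Math. Soc.} 103, 1988.
\bibitem{WL} A. Wehenkel and G. Louppe. Unconstrained monotonic neural networks. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Summary of Notation}

\begin{enumerate}
\item Smooth means $C^\infty$. Juxtaposition of maps denotes composition.
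\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $e_1,\dots,e_m$ the standard basis. $GL_m^+$ is the group of real $m\times m$ matrices with positive determinant.
\item The support of a diffeomorphism is the closure of the set of points it moves.
\item $\mathcal P(K)$ is the set of Borel probability measures on $K$, $f_\#\mu$ is the pushforward, and $W_p$ is the Wasserstein distance.
\item Constants in $O(\cdot)$ are absolute unless stated otherwise.
\end{enumerate}

\section{Detailed Comparison to Prior Work}

\subsection{Connection to Puthawala et al.\ (2021)}

Theorem 1 of \cite{PLDH} assumes $m\ge3n+1$. Its proof uses boundedly many shears and rotations, so a depth bound in that range is implicit there. The method needs room for both the latent space and an embedded copy of the target in complementary subspaces. Our Theorem \ref{thm:main}(i) holds down to $m=n$.

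Theorem 2(ii) of \cite{PLDH} takes flow families dense in the $C^2$ diffeomorphisms and requires $n_\ell\ge3n_{\ell-1}+1$ at every stage. When all flow families are dense in this sense, the hypotheses of our Theorem \ref{thm:univ} on the $\cT_\ell$ hold with $r=0$ and with $\cA$ the set of all layers, whatever the widths.

The knotted ribbon in \cite{PLDH} is consistent with Theorem \ref{thm:main}. It is constructed as an embedding of an annulus, with $n=2$ and $m=3$, so neither (i) nor (ii) applies.

\subsection{Origin of the Tools}

The factorization of maps close to the identity is standard; see \cite[Proposition 3]{Teshima}. Rescaling an embedding to its derivative is the usual proof of the disc theorem \cite{Palais}. Extendability for $m\ge2n$ is a classical general position argument. Our contribution in both cases is the depth bound. Covering by shifted grids is familiar from \cite{Kolmogorov}, and compression toward low-dimensional sets is used in \cite{BIP,Tsuboi}. Lemma \ref{lem:projection} and the passage from Theorem \ref{thm:main} to Corollary \ref{cor:shears} are forms of the clean trick. The last step of Lemma \ref{lem:arcs} was suggested by the uniqueness of bridge presentations of the unknot \cite{Otal}, although we do not use that theorem.

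\section{Proofs}

\subsection{Basic Properties of Coupling Depth}

We use isotopy extension in the following form.

\medskip\noindent\textbf{(IE)} \emph{Let $g_s\colon M\to\R^m$, $0\le s\le1$, be a smooth family of embeddings of a manifold, and let $X\subset M$ be compact. Let $V\subset\R^m$ be a linear subspace containing all velocities $\partial_sg_s(x)$. Then there is a smooth family of compactly supported diffeomorphisms $\Phi_s$ of $\R^m$ with $\Phi_0=\id$, with $\Phi_sg_0=g_s$ on $X$, and with $\Phi_s(x)-x\in V$ for all $x$.}
\medskip

For $V=\R^m$ see \cite[Chapter 8, \S1]{Hirsch}. The proof extends the velocity to a compactly supported time-dependent vector field and integrates it. Projecting that field orthogonally onto $V$ gives the version above.

We also use a standard consequence of compactness. If every member of a smooth family $g_s$, $0\le s\le1$, is injective on a compact set $X$ and has injective differential at the points of $X$, then all $g_s$ are embeddings on a common neighborhood of $X$.

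\begin{lemma}\label{lem:helper}
Let $F,G\in\Diff^+(\R^m)$ and let $K$ be compact.
\begin{enumerate}
\item $\dep(F^{-1})=\dep(F)$, $\dep(GF)\le\dep(G)+\dep(F)$, and $\dep(GF;K)\le\dep(G;F(K))+\dep(F;K)$.
\item If $\phi$ is a diffeomorphism supported in $K$ and $F=G$ on $K$, then $F\phi F^{-1}=G\phi G^{-1}$.
\item Every $i$-layer agrees on $K$ with a compactly supported $i$-layer.
\item A $C^k$ map $H\colon\R^m\to\R^m$ with $\|DH-I\|\le1/2$ everywhere is a composition of $m$ layers of class $C^k$. They are compactly supported if $H$ is.
\item If $A\in GL_m^+$, then $\dep(A)\le4m$. Given finitely many distinct points $c$ and matrices $A_c\in GL_m^+$, there is $B$ with $\dep(B)\le4m$ and $B(x)=c+A_c(x-c)$ near each $c$.
\item If $F(x)=x$ and $DF(x)=I$ for all $x\in K$, then $\dep(F;K)\le m$. For arbitrary $F$ we have $\dep(F;\{0\})\le6m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Points 1 and 2 follow from the definitions. For point 3, apply (IE) with $V=\R e_i$ to the $i$-layers $(1-s)\id+sT$.

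For point 4, let $H^{(i)}=(H_1,\dots,H_i,x_{i+1},\dots,x_m)$. Then $\|DH^{(i)}-I\|\le1/2$, so $H^{(i)}$ is an orientation-preserving diffeomorphism by the contraction principle. The maps $H^{(i)}(H^{(i-1)})^{-1}$ are $i$-layers, and their composition is $H$.

For point 5, every real matrix of determinant one is a product $L_0U_0L_1U_1$ of lower and upper triangular matrices with unit diagonal \cite{Strang}. We absorb the scalar $(\det A)^{1/m}$ into one factor. A triangular matrix with positive diagonal is a product of $m$ linear layers. Hence $A$ is a product of $4m$ linear layers, in an order of coordinates that does not depend on $A$. By point 3 and conjugation with a dilation, each linear layer agrees near $0$ with a layer supported in an arbitrarily small ball. Translate these to the points $c$, keeping the supports disjoint. For each of the $4m$ positions, the layers belonging to the different points then combine into one.

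For point 6, let $\chi_\epsilon$ be a smooth cutoff equal to $1$ near $K$, supported within distance $\epsilon$ of $K$, with gradient at most a constant times $1/\epsilon$. By Taylor's formula, the derivative of $\chi_\epsilon\cdot(F-\id)$ tends uniformly to zero as $\epsilon\to0$. Apply point 4 to $\id+\chi_\epsilon\cdot(F-\id)$. For the last assertion, first remove the translation by $F(0)$, using $m$ shears, and the matrix $DF(0)$, using point 5.
\end{proof}

\subsection{Reduction to Segments}\label{app:reduction}

For $\eta>0$ and $j=0,\dots,d$, the \emph{$j$-th grid of mesh $\eta$} in $\R^d$ consists of the open cubes $C_c$ of side $\eta$ with centers
\[
c\in\eta\mathbb Z^d+\tfrac{j\eta}{d+1}(1,\dots,1).
\]
Every point is at distance at least $\eta/(2d+2)$ from the walls of one of these $d+1$ grids. Indeed, each of its $d$ coordinates is closer than this to the walls of at most one grid.

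\subsubsection{Maps with Small Supports}

In the next lemma, $\delta$ does not depend on the number of the pieces or on their derivatives.

\begin{lemma}\label{lem:small}
Let $F\in\Diff^+(\R^m)$ and let $K$ be compact. There is $\delta>0$ with the following property. Let $Q_\alpha\subset K$ be finitely many disjoint nonempty compact sets of diameter less than $\delta$. Let $\sigma=\prod_\alpha(\sigma_{\alpha,m}\cdots\sigma_{\alpha,1})$, where $\sigma_{\alpha,i}$ is an $i$-layer supported in $Q_\alpha$. Then
\[
\dep(F\sigma F^{-1})\le13m(m+1).
\]
\end{lemma}

\begin{proof}
Put $G=F^{-1}$. In each of the $m+1$ grids of mesh $\eta\le1$ in $\R^m$, keep the finitely many cubes $C_c$ that meet $F(K)$. Let $P_c\subset C_c$ be the closed concentric cube at distance $\eta/(4m+4)$ from the walls. Every nonempty subset of $F(K)$ of diameter less than $\eta/(4m+4)$ lies in some $P_c$.

Consider the $j$-th grid, and put
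\[
H_c(x)=c+DG(c)^{-1}\big(G(x)-G(c)\big).
\]
On $C_c$ we have $|H_c-\id|\le M\eta^2$ and $\|DH_c-I\|\le M\eta$, where $M$ depends only on $F$, $K$ and $m$. Choose cutoffs $\chi_c$ supported in $C_c$ and equal to $1$ on $P_c$, with $|\nabla\chi_c|\le M'/\eta$ and $M'$ depending only on $m$. Now fix $\eta$ so small that, for every $j$, the map
\[
H=\id+\sum_c\chi_c\cdot(H_c-\id)
\]
satisfies $\|DH-I\|\le1/2$. Then $\dep(H)\le m$, and $H$ maps each $C_c$ onto itself.

By Lemma \ref{lem:helper}(5) there is $B$ with $\dep(B)\le4m$ that equals $c+DG(c)(x-c)$ on a neighborhood $O_c$ of each center $c$. Choose $0<\lambda<1$ with $c+\lambda(C_c-c)\subset O_c$ for all $c$. The sets $H(P_c)$ lie in concentric cubes of a common side less than $\eta$. So there is an increasing diffeomorphism $s$ of $\R$ such that $S(x)=(s(x_1),\dots,s(x_m))$ equals $c+\lambda(x-c)$ on each $H(P_c)$. The map $T_j=BSH$ has $\dep(T_j)\le6m$, and
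\begin{equation}\label{eq:homothety}
T_jF(x)=c+\lambda\big(x-G(c)\big)\qquad\text{for }x\in G(P_c).
\end{equation}

By uniform continuity, choose $\delta$ so that $F$ maps subsets of $K$ of diameter less than $\delta$ to sets of diameter less than $\eta/(4m+4)$. Assign to each $\alpha$ a grid $j$ and a cube $P_c\supset F(Q_\alpha)$ of that grid. Factors of $\sigma$ with different $\alpha$ commute. Hence $\sigma=\sigma^{[0]}\cdots\sigma^{[m]}$, where $\sigma^{[j]}$ collects the factors assigned to grid $j$.

For such a factor, \eqref{eq:homothety} says that $T_jF$ agrees on $Q_\alpha$ with a dilation followed by a translation. By Lemma \ref{lem:helper}(2), the conjugate $(T_jF)\sigma_{\alpha,i}(T_jF)^{-1}$ is an $i$-layer. It is supported in $T_jF(Q_\alpha)$, and these sets are disjoint. For each $i$ we may therefore combine the conjugates into one $i$-layer. Thus $(T_jF)\sigma^{[j]}(T_jF)^{-1}$ has depth at most $m$, and $\dep(F\sigma^{[j]}F^{-1})\le13m$. Summing over $j$ proves the lemma.
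\end{proof}

\subsubsection{The Proof of Lemma \ref{lem:reduction}}

\begin{proof}
We first show that every compactly supported $i$-layer $\phi$ with $i\le p$ satisfies
\begin{equation}\label{eq:conjugate}
\dep(F\phi F^{-1})\le m\big(2b+1+52m(m+1)\big).
\end{equation}
Call the $i$-th coordinate $t$ and the remaining coordinates $y$. Write $\phi(y,t)=(y,t+u(y,t))$, with support in $[-a',a']^m$. Take $\delta$ from Lemma \ref{lem:small} for $F$ and $[-a'-1,a'+1]^m$, and fix $0<\eta<\min(1,\delta/\sqrt m)$.

\emph{Step 1: cutting into tubes.} In the $m$ grids of mesh $\eta$ in $\R^{m-1}$, keep the cubes that meet $[-a',a']^{m-1}$. Choose smooth $\chi_0,\dots,\chi_{m-1}\ge0$ whose sum is at most $1$ and equals $1$ on $[-a',a']^{m-1}$, with $\chi_j$ compactly supported in the union of the kept cubes of grid $j$. The maps
\[
\phi^{(j)}(y,t)=\Big(y,\ t+\sum_{l<j}\chi_l(y)\,u(y,t)\Big),\qquad j=0,\dots,m,
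\]
are $i$-layers, since on each line $y=\mathrm{const}$ they are convex combinations of $\id$ and $\phi$. So $\phi$ is the composition of the $m$ layers $\phi_j=\phi^{(j+1)}(\phi^{(j)})^{-1}$.

Fix $j$. Then $\phi_j$ is supported in a set
\[
X=\bigcup_c C_c'\times[-a',a'],
\]
where $c$ runs over the kept centers of grid $j$ and $C'_c\subset C_c$ is a closed concentric cube. Let $Z=\bigcup_c\{c\}\times[-a',a']$. By hypothesis, $F$ agrees on an open set $O\supset Z$ with a map $T$ of depth at most $b$.

\emph{Step 2: squeezing the tubes.} Choose cutoffs $\kappa_c(y)$ supported in $C_c$ and equal to $1$ on $C_c'$. Choose smooth $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2=1$ on $[-a',a']$, each supported in finitely many disjoint closed subintervals of $[-a'-1,a'+1]$ of length at most $\eta$. For $l=1,2$ and $\tau>0$, let $\sigma_l$ be the composition of the time-$\tau$ flows of the vector fields
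\[
-\beta_l(t)\sum_c\kappa_c(y)\,(y_h-c_h)\,\frac{\partial}{\partial y_h},\qquad h=1,\dots,m-1.
\]
Each flow is a product of layers supported in the disjoint sets $\supp\kappa_c\times I$, where $I$ runs over the intervals for $\beta_l$. These sets have diameter less than $\delta$. Lemma \ref{lem:small} gives, for $\sigma=\sigma_2\sigma_1$ and \emph{every} $\tau$,
\[
\dep(F\sigma F^{-1})\le26m(m+1).
\]

On $C'_c\times[-a',a']$ we have $\sigma(y,t)=(c+e^{-\tau}(y-c),t)$. Hence $\psi=\sigma\phi_j\sigma^{-1}$ is an $i$-layer supported in $\sigma(X)$. Take $\tau$ so large that $\sigma(X)\subset O$. Then $F\psi F^{-1}=T\psi T^{-1}$ has depth at most $2b+1$. Since
\[
F\phi_jF^{-1}=(F\sigma F^{-1})^{-1}(F\psi F^{-1})(F\sigma F^{-1}),
\]
summing over $j$ proves \eqref{eq:conjugate}.

\emph{Step 3: contracting the cube.} Let $K=[-a,a]^m$ and $Y=\{0\}^p\times[-a,a]^{m-p}$. We may assume that $\dep(F;Y)$ is finite. For $i\le p$ and $0<\lambda<1$, Lemma \ref{lem:helper}(3) gives a compactly supported $i$-layer $\rho_i$ that multiplies $x_i$ by $\lambda$ on $K$. Put $\rho=\rho_p\cdots\rho_1$. For small $\lambda$ the set $\rho(K)$ lies in any prescribed neighborhood of $Y$, so $\dep(F;\rho(K))\le\dep(F;Y)$. From $F=(F\rho F^{-1})^{-1}F\rho$ and \eqref{eq:conjugate} we obtain
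\[
\dep(F;K)\le pm\big(2b+1+52m(m+1)\big)+\dep(F;Y)+p ,
\]
which implies the stated bound.
\end{proof}

\subsection{Straightening Arcs}\label{app:arcs}

\begin{lemma}\label{lem:projection}
Let $\gamma$ be a multi-arc whose orthogonal projection to some hyperplane is an embedding. Then $\str(\gamma)\le5m$. Such a hyperplane exists if $m\ge4$. It also exists if $m=3$ and the image of $\gamma$ consists of parallel segments.
\end{lemma}

\begin{proof}
After a rotation, of depth at most $4m$, we have $\gamma=(c,z)$ with $c\colon J\to\R^{m-1}$ an embedding. Choose a smooth $h$ on $\R^{m-1}$ with $h(c(t))=t-z(t)$. The shear $(y,t)\mapsto(y,t+h(y))$ carries $\gamma(t)$ to $(c(t),t)$. Extend $c$ smoothly to $\R$ and apply $(y,t)\mapsto(y-c(t),t)$, which is a composition of $m-1$ shears.

The projection along a unit vector is an embedding unless that vector is parallel to a chord or a tangent of $\gamma$. These directions are smooth images of manifolds of dimension at most two, so they form a null set in $S^{m-1}$ when $m\ge4$. For parallel segments they lie on finitely many great circles.
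\end{proof}

\subsubsection{The Proof of Lemma \ref{lem:framing}}

\begin{proof}
Let $T_1,T_2$ straighten $\gamma$ and $F\gamma$ with least depth; if either does not exist there is nothing to prove. Then $H=T_2FT_1^{-1}$ fixes $\iota(J)$ pointwise, and it suffices to show that $\dep(H;\iota(J))=O(m^2)$.

Any $H\in\Diff^+(\R^m)$ that fixes $\iota(J)$ pointwise has
\[
DH(0,t)=\begin{pmatrix}A_H(t)&0\\ \xi_H(t)&1\end{pmatrix},\qquad A_H(t)\in GL_{m-1}^+,\quad t\in J,
\]
and $A_{HH'}=A_HA_{H'}$. Say that a smooth path $A\colon J\to GL^+_{m-1}$ \emph{costs at most $d$} if $A=A_T$ for some $T$ that fixes $\iota(J)$ pointwise and has $\dep(T)\le d$. We show that every path costs $O(m^2)$.

\emph{Step 1: constant and triangular paths.} A constant path costs at most $4m$. An upper triangular path with positive diagonal extends to such a path on $\R$. The map $(y,t)\mapsto(A(t)y,t)$ is then a composition of $m-1$ layers.

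\emph{Step 2: rotations in a coordinate plane.} Identify the plane with $\mathbb C$, with variable $w$, and leave the other $y$-coordinates unchanged. Let $s\colon\R\to\R$ be smooth with $s'>0$, and put $c(t)=e^{(1+\mathrm i)s(t)}$. This curve is embedded and has unit tangent $\tau(t)=e^{\mathrm i(s(t)+\pi/4)}$. Using a tubular neighborhood and a cutoff, choose a smooth $h\colon\mathbb C\to\R$ with
\[
h(c(t))=t,\qquad\nabla h(c(t))=c'(t)/|c'(t)|^2\qquad(t\in J).
\]
Let $W_s$ be obtained by applying, in the order listed, the four maps that send $(w,t)$ to
\[
(w+c(t),\,t),\qquad(w,\,t-2h(w)),\qquad(w-c(-t),\,t),\qquad(-\mathrm i\bar w,\,-t).
\]
The last is a rotation of $\R^3$, so $\dep(W_s)\le2+1+2+12$. For $t\in J$, the point $(0,t)$ goes successively to $(c(t),t)$, $(c(t),-t)$, $(0,-t)$ and $(0,t)$. The derivative of the composition of the first three maps sends $(v,0)$ to a vector with $w$-component
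\[
v-2\langle\tau,v\rangle\tau=-\tau^2\bar v .
\]
The fourth map turns this into $\mathrm i\bar\tau^2v=e^{-2\mathrm is(t)}v$.

Given a smooth angle $\theta$ on $J$, extend it to $\R$ with compact support. Take $s_1(t)=Mt$ and $s_2(t)=Mt+\theta(t)/2$, with $M$ so large that both have positive derivative. Then $W_{s_1}W_{s_2}^{-1}$ realizes the path $e^{\mathrm i\theta(t)}$ at cost at most $34$.

\emph{Step 3: general paths.} By Gram--Schmidt and Step 1, it remains to treat paths $Q\colon J\to SO(d)$ that act on $d\le m-1$ of the $y$-coordinates. If $d=2$, then $Q$ has a smooth angle and Step 2 applies.

Let $d\ge3$ and let $q(t)$ be the first column of $Q(t)$. The pairs of vectors $(u,u')$ that are both orthogonal to some $q(t)$ form a one-parameter family of subspaces of codimension two, hence a null set. Orthonormalize an independent pair outside this set. This shows that, after multiplying $Q$ on the left by a constant rotation, $(q_1,q_2)$ never vanishes. A rotation with smooth angle in the plane $(1,2)$ makes $q_1>0$ and $q_2=0$. Further such rotations in the planes $(1,3),\dots,(1,d)$ make $q=e_1$. We have reduced $d$ by one at cost $O(m)$. The total cost is $O(m^2)$.

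\emph{Step 4: the remaining terms.} At cost $O(m^2)$ we may now assume that $A_H=I$. Extend the row vector $\xi_H$ to $\R$ with compact support. If $\kappa$ is a cutoff equal to $1$ near $0$ with sufficiently small support, then
\[
\Lambda(y,t)=\big(y,\ t+\kappa(y)\,\xi_H(t)y\big)
\]
is a layer. It agrees with $H$ to first order along $\iota(J)$. Lemma \ref{lem:helper}(6), applied to $\Lambda^{-1}H$, completes the proof.
\end{proof}

\subsubsection{The Proof of Lemma \ref{lem:arcs}}

\begin{proof}
For $m\ge4$ this is Lemma \ref{lem:projection}. Let $m=3$. We call the third coordinate the \emph{height}, and call $\Phi\in\Diff^+(\R^3)$ \emph{level preserving} if it does not change heights.

\emph{Step 1: a level-preserving $\Phi$ has $\dep(\Phi;K)=O(1)$ for every compact $K$.} Let $\gamma\colon J\to\R^3$ parametrize disjoint segments that are all parallel to $e_1$, or all parallel to $e_2$. Then $\str(\gamma)\le15$ by Lemma \ref{lem:projection}. The height $z$ of $\Phi\gamma$ is locally constant on $J$. Choose a compactly supported smooth $h$ on $\R^3$ with $h(\Phi\gamma(t))=t$. For small $\epsilon>0$ the map $x\mapsto x+\epsilon h(x)e_3$ is a layer, and the new height $z(t)+\epsilon t$ is an embedding of $J$ in $\R$. The projection along $e_1$ of the new multi-arc is then an embedding. So $\str(\Phi\gamma)\le16$, and Lemma \ref{lem:framing} gives $\dep(\Phi;\gamma(J))=O(1)$.

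Similarly, $\Phi\iota(t)$ has height $t$, so $\dep(\Phi;\iota([-a,a]))=O(1)$ for every $a$. The assertion follows from Lemma \ref{lem:reduction} with $p=2$.

\emph{Step 2: making the height an expanding zigzag.} Now let $\gamma\colon J\to\R^3$ be any arc. By Sard's theorem there is a direction that is parallel to no tangent, is parallel to no chord through an endpoint, and is a regular value of the chord map
\[
(t,t')\mapsto\frac{\gamma(t)-\gamma(t')}{|\gamma(t)-\gamma(t')|}.
\]
Its preimage is compact and discrete, hence finite. Rotate this direction to $e_3$. Then $\gamma=(c,z_0)$, where $c$ is an immersion. There are interior parameters $p_1<\dots<p_\nu$, with $\nu\ge1$, such that $c(t)=c(t')$ with $t\ne t'$ is possible only if $t$ and $t'$ are both among the $p_j$.

Choose $t_0<p_1<t_1<\dots<p_\nu<t_\nu$ with $J=[t_0,t_\nu]$, and $M>\max|z_0|$. Choose a smooth function $z$ on $J$ with
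\[
z(p_j)=z_0(p_j),\qquad z(t_j)=(-1)^j(M+j),\qquad z'\ne0\text{ except at }t_1,\dots,t_{\nu-1}.
\]
The curves $(c,(1-s)z_0+sz)$ are embeddings, because $c$ is an immersion and the heights at the $p_j$ do not change. By (IE) with $V=\R e_3$, one layer carries $\gamma$ to $(c,z)$.

Call $[t_{j-1},t_j]$ the $j$-th \emph{branch}. The function $z$ is strictly monotone on each branch, and it has the following property:
\begin{equation}\label{eq:zigzag}
\text{if }t\in[t_{j-1},t_j)\text{ and }l>j,\text{ then }z(t)\text{ lies strictly between }z(t_{l-1})\text{ and }z(t_l).
\end{equation}

\emph{Step 3: any two arcs $\gamma^0=(c^0,z)$ and $\gamma^1=(c^1,z)$ with this height function are related by a level-preserving map.}

We begin with an observation. Suppose that on $[t_{j-1},t_\nu]$ there is a smooth family $c^s$ from $c^0$ to $c^1$ such that every $(c^s,z)$ is injective, and is an immersion except possibly at $t_{j-1}$. Then a level-preserving map carries $\gamma^0$ to $\gamma^1$ on $[t_{j-1},t_\nu]$. To see this, add $s(1-s)\zeta(t)v$ to $c^s(t)$, where $v\in\R^2$, the function $\zeta$ is supported in $[t_{j-1},t_j)$, and $\zeta'(t_{j-1})=1$. For $v$ outside a curve in $\R^2$, the horizontal derivative at $t_{j-1}$ is then nonzero for all $0<s<1$. For small $v$ injectivity persists: $z$ is injective on the $j$-th branch, and the perturbed part stays at positive distance from the later branches. We obtain a family of embeddings, and (IE) applies with $V=\R^2\times\{0\}$.

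We now make $\gamma^0$ agree with $\gamma^1$ on $[t_j,t_\nu]$, for $j=\nu-1,\dots,0$ in turn. At each stage we replace the whole arc $\gamma^0$ by its image under a level-preserving map. For $j=\nu-1$, apply the observation to linear interpolation on the last branch.

Suppose that the arcs agree on $[t_j,t_\nu]$, where $1\le j\le\nu-1$. Their derivatives also agree there. So for small $\epsilon>0$, with $t_j-2\epsilon>t_{j-1}$, linear interpolation is a family of embeddings of $[t_j-2\epsilon,t_\nu]$. By (IE) with $V=\R^2\times\{0\}$, we may assume that the arcs agree on this larger interval.

Let $I=[t_{j-1},t_j-\epsilon]$. By \eqref{eq:zigzag}, for $t\in I$ and $l>j$ the common $l$-th branch meets the level $z(t)$ exactly once, transversally, at a point $(q_l(t),z(t))$. The points $q_l(t)\in\R^2$ are smooth in $t$, are distinct, and differ from $c^0(t)$ and $c^1(t)$. Apply (IE) to this moving finite set in the plane. It gives a smooth family $g_t$, $t\in I$, of diffeomorphisms of $\R^2$ such that each $g_t(q_l(t))$ is independent of $t$.

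Choose a smooth $r\colon I\to[t_j-2\epsilon,t_j-\epsilon]$ that is the identity near $t_j-\epsilon$, and put $r_s(t)=(1-s)t+sr(t)$. For $\omega=0,1$, consider the paths
\[
t\longmapsto g_t^{-1}\,g_{r_s(t)}\big(c^\omega(r_s(t))\big),\qquad t\in I,\quad 0\le s\le1 .
\]
They avoid every $q_l(t)$, and they do not depend on $s$ near $t_j-\epsilon$. At $s=0$ they equal $c^\omega$. At $s=1$ they do not depend on $\omega$, because $c^0=c^1$ on the range of $r$. Follow the first family and then the second in reverse, reparametrizing $s$ to make the junction smooth. Keep the arcs fixed on $[t_j-\epsilon,t_\nu]$. The resulting family satisfies the hypothesis of the observation, since $z'\ne0$ on $(t_{j-1},t_j)$. This gives agreement on $[t_{j-1},t_\nu]$ and completes the induction.

\emph{Step 4: conclusion.} A rotation and one layer carry $\gamma$ to $(c,z)$. By Step 3, a level-preserving map carries this arc to $t\mapsto(t,0,z(t))$. By Step 1, that map agrees on the arc with a composition of $O(1)$ layers. Finally, Lemma \ref{lem:projection} straightens $(t,0,z(t))$ with at most $15$ layers.
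\end{proof}

\subsection{Exact Representation and Topological Obstructions}

\subsubsection{The Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Step 1: diffeomorphisms.} Let $F\in\Diff^+(\R^m)$, and let $\gamma\colon J\to\R^m$ parametrize finitely many disjoint parallel segments. By Lemma \ref{lem:projection} there is $S$ with $\dep(S)\le5m$ and $S\gamma=\iota$. Then $F\gamma$ is the restriction to $J$ of the arc $FS^{-1}\iota$, defined on the convex hull of $J$. So $\str(F\gamma)=O(m)$ by Lemma \ref{lem:arcs}, and $\dep(F;\gamma(J))=O(m^2)$ by Lemma \ref{lem:framing}. Lemma \ref{lem:reduction} with $p=m$, together with Lemma \ref{lem:helper}(6), gives
\begin{equation}\label{eq:diffeo}
\dep(F;X)=O(m^4)\qquad\text{for every compact }X\subset\R^m .
\end{equation}
Applying Lemma \ref{lem:helper}(3) to the successive images of $X$, we may take the layers compactly supported.

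Since $K$ can be replaced by a compact neighborhood, it is enough to represent $f$ on $K$. For smooth $f$, it suffices by \eqref{eq:diffeo} to find $F\in\Diff^+(\R^m)$ with $f=FR$ on $K$.

\emph{Step 2: smooth $f$ in case (i).} Fix $x_0\in U$. The embeddings
\[
f_s(x)=f(x_0)+s^{-1}\big(f(x_0+s(x-x_0))-f(x_0)\big),\qquad0<s\le1,
\]
extend smoothly to $s=0$, where $f_0$ is an affine injection. We can write $f_0=AR$ with $A$ an orientation-preserving affine bijection. This is automatic if $n<m$, and it follows from the sign assumption if $n=m$. Now (IE) gives $F=\Phi_1A$.

\emph{Step 3: smooth $f$ in case (ii).} Choose a finite union $X\subset U$ of closed cubes of one grid, with $K$ in its interior. Let $P$ be the union of their $(n-1)$-dimensional faces. For $A\in\R^{m\times n}$ put
\[
f_s=(1-s)R+sf+s(1-s)A .
\]
Let $0<s<1$. For distinct $x,x'\in P$, the equation $f_s(x)=f_s(x')$ imposes $m$ independent affine conditions on $A$. So does the equation $Df_s(x)v=0$, for $x\in P$ and $v\in S^{n-1}$. In both cases the parameters, including $s$, range over finitely many manifolds of dimension at most $2n-1<m$. Hence for almost every $A$ neither equation has a solution. For such $A$, all $f_s$ with $0\le s\le1$ are embeddings on one open neighborhood $O\subset U$ of $P$.

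There is a compactly supported isotopy $\phi_s$ of $U$ with $\phi_0=\id$ and $\phi_1(K)\subset O$. Indeed, each component of the interior of $X$ is noncompact, so it contains a nonempty open set disjoint from $K$. A compactly supported isotopy of the component moves its finitely many cube centers into that open set. The inverse isotopy moves $K$ off all the centers. Radial flows supported inside the cubes then push the image of $K$ into $O$.

Apply (IE) to the three families $f_s|_O$, $R\phi_s$ and $f\phi_s$. We obtain $F_0,F_1,F_2\in\Diff^+(\R^m)$ with
\[
F_0R=f\ \text{ on }\phi_1(K),\qquad F_1R=R\phi_1\ \text{ on }K,\qquad F_2f=f\phi_1\ \text{ on }K .
\]
Thus $f=F_2^{-1}F_0F_1R$ on $K$.

\emph{Step 4: finite $k$.} Choose an open $U'\supset K$ with compact closure in $U$, convex in case (i). Choose smooth $f_j\to f$ in $C^1$ on compact subsets of $U$. For large $j$, the map $f_j|_{U'}$ is an embedding that satisfies the hypotheses of the theorem.

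Gluing local left inverses of $f$ by a partition of unity gives a $C^k$ map $\pi$ from a neighborhood of $f(K)$ into $U$, with $\pi f=\id$ on $K$. Let $\chi$ be a cutoff with compact support in that neighborhood, equal to $1$ on $f(K)$. The maps
\[
H_j=\id+\chi\cdot\big((f_j-f)\circ\pi\big)
\]
are of class $C^k$, are compactly supported, and tend to $\id$ in $C^1$. They satisfy $H_jf=f_j$ on $K$. By Lemma \ref{lem:helper}(4), for large $j$ the factorization $f=H_j^{-1}f_j$ needs only $m$ more layers than that of $f_j$.
\end{proof}

\subsubsection{The Proof of Proposition \ref{prop:obstructions}}\label{app:obstructions}

\begin{proof}
(a) For a continuous injective $\gamma\colon[0,1]\to\mathbb C$, let $\Theta(\gamma)$ be the increment of a continuous argument of $\gamma(t)-\gamma(0)$ as $t$ goes from $1/2$ to $1$.

If $T$ is a layer and $x\ne x'$, then $T(x)-T(x')$ is not a negative multiple of $x-x'$. Either the difference in the inactive coordinate is nonzero and is preserved, or it is zero and monotonicity applies. So the angle from a chord of $\gamma$ to the corresponding chord of $T\gamma$ is a continuous function with values in $(-\pi,\pi)$. It follows that $|\Theta(T\gamma)-\Theta(\gamma)|<2\pi$. A straight segment has $\Theta=0$. Hence if $E=TR$ uses fewer than $N$ layers, the curve $t\mapsto E(te_1)$ has $\Theta\le2\pi(N-1)$.

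Let $f(w)=e^{8\pi\mathrm iN|w|^2/3}w$, restricted to the real axis if $n=1$. The curve $t\mapsto f(te_1)$ has $\Theta=2\pi N$, and the chords in question have length at least $1/2$. If $|f-E|<1/4$ on $[0,1]^n$, then corresponding chords of $f$ and $E$ make an angle less than $\pi/2$. So $\Theta>2\pi N-\pi$ for $E$, a contradiction.

(b) Let $p=n-1$ and $q=m-n$. Then $1\le q\le n-1$ and $\R^m=\R^p\times\R\times\R^q$. Consider the unit sphere of $\R^p\times\R\times\{0\}$ centered at $0$ and the unit sphere of $\{0\}\times\R\times\R^q$ centered at $(0,1,0)$. They are disjoint and have linking number $\pm1$. Let $2\epsilon$ be their distance.

Let $K=S_1\cup S_2\subset\R^n$ consist of disjoint round unit spheres of dimensions $p$ and $q$. Near each of them, let $f$ be an affine isometric map that carries it onto the corresponding sphere in $\R^m$. Then $f$ is an embedding on a small neighborhood $U$ of $K$.

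If $|f-TR|<\epsilon$ on $K$, the straight-line homotopy keeps the images of $S_1$ and $S_2$ disjoint. So $TR(S_1)$ and $TR(S_2)$ have linking number $\pm1$. But $R(K)$ lies in a hyperplane, and the cone over $R(S_1)$ from a point off that hyperplane misses $R(S_2)$. Applying $T$, we see that $TR(S_1)$ is null-homotopic in the complement of $TR(S_2)$. The linking number is therefore zero, a contradiction.
\end{proof}

\subsection{Universality}\label{app:univ}

\subsubsection{The Proof of Theorem \ref{thm:univ}}

\begin{proof}
Choose linear injections $R_\ell\in\cR_\ell$ and let $R=R_L\cdots R_1$. By Theorem \ref{thm:main}, after adding identity layers, $f=T_N\cdots T_1R$ on a compact neighborhood of $K$.

Each of these layers is a $C^r$ limit of compactly supported smooth layers. Indeed, mollifying its difference from the identity preserves the positivity of the derivative in the active coordinate. So each layer lies in the closure of $\cA$. Composition is continuous for $C^r$ convergence on compact sets. Hence $T_N\cdots T_1$ lies in the closure of $\cA^N$, and so in the closure of $\cT_L$. Approximating the identity in the other flow families gives the required $E_j\in\cF$.

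For (a), the coupling $(f,E_j)_\#\mu$ shows that $W_p(f_\#\mu,(E_j)_\#\mu)\le\sup_K|f-E_j|$.

For (b), each $E_j$ is injective, and for large $j$ it is an immersion near $K$. The area formula gives densities with
\[
q(f(x))=\frac{\varrho(x)}{\sqrt{\det Df(x)^TDf(x)}},\qquad
q_j(E_j(x))=\frac{\varrho(x)}{\sqrt{\det DE_j(x)^TDE_j(x)}} .
\]
The second denominator converges uniformly on $K$ to the first, which is bounded away from zero.
\end{proof}

\subsubsection{The Proof of Corollary \ref{cor:shears}}

\begin{proof}
Let $T$ be an $i$-layer of class $C^k$, and call the extra coordinate $u$. Apply in turn the three shears
\[
u\leftarrow u+T_i(x),\qquad x_i\leftarrow x_i+u-(T^{-1})_i(x_{\ne i},u),\qquad u\leftarrow u-x_i ,
\]
where $(x_{\ne i},u)$ denotes $x$ with its $i$-th entry replaced by $u$. They send $(x,0)$ to $(T(x),0)$. Doing this for each layer in Theorem \ref{thm:main} proves the corollary.
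\end{proof}

\end{document}
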